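# Adaptive Dynamic Sparsification of Time-Decayed Line Graphs and Constant-Sparsity Matrices via Local Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-decayed line graph represents each edge of a temporal network by its proximities to all $m$ edges. Its inventors asked whether a few landmark edges could serve instead. We show that a nearly minimal set of landmarks can be maintained while edges arrive and are deleted, even if each update is chosen after inspecting the current landmarks. This follows from a general theorem. Consider at most $m$ real rows of norm at most one, each supported on a fixed number of column groups of width at most $k$, and touching at most $n$ groups in all. If $k$, $1/\varepsilon$ and $\log(1/\lambda)$ are $m^{o(1)}$, we maintain $n\,m^{o(1)}$ reweighted rows that form a $(1\pm\varepsilon)$ spectral approximation up to additive error $\lambda$, in $m^{o(1)}$ amortized time per update. The algorithm is randomized, uses exact real arithmetic, and succeeds with high probability over polynomially many adaptive updates. To our knowledge, the result is new even for graph Laplacians.

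## 1 Introduction

Chanpuriya et al. (2022) embed the edges of a temporal network directly, without discretizing time. Their time-decayed line graph (TDLG) has adjacency matrix

$$A_{ef}=(b_e^\top b_f)\exp\!\big(-(t_e-t_f)^2/2\sigma^2\big),$$

where $b_e$ indicates the two distinct endpoints of edge $e$ and $t_e$ is its time. Row $e$ of $A$ is the feature vector of $e$, so the number of features grows with the data. The paper closes by asking whether proximities to selected edges, perhaps those of high effective resistance, would suffice.

This is a spectral sparsification problem with two obstacles. First, the matrix to be sparsified is not a graph Laplacian. It belongs to a class for which solving linear systems is as hard as solving arbitrary sparse systems (Kyng and Zhang, 2017), and a solver is the usual source of sampling probabilities.

Second, a temporal network changes, and the changes can depend on the model. In fraud detection, for example, transactions are made and cancelled in response to the classifier. A random sample loses its guarantee once updates can depend on it. Even for graphs, the algorithms we know of face a choice. They maintain a $(1\pm\varepsilon)$ sparsifier only under updates fixed in advance, or they lose a polylogarithmic factor in accuracy, or they produce a new sparsifier at each query.

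We overcome both obstacles for arbitrary rows with a fixed number of nonzero groups (Table 1). We split the matrix into a few *pieces* in which damage is local. When rows are deleted from a piece, it suffices to redraw the sample in a slightly larger region. That region is found by counting alone, without reading any matrix entry. For the TDLG, the resulting number of landmarks is optimal up to a factor $m^{o(1)}$.

| | Updates fixed in advance | Adaptive updates |
|---|---|---|
| Graph Laplacians | $1\pm\varepsilon$ (Abraham et al., 2016) | polylogarithmic factor (Bernstein et al., 2022); **$1\pm\varepsilon$ (this work)** |
| Rows with $O(1)$ nonzero groups | **$1\pm\varepsilon$ (this work)** | **$1\pm\varepsilon$ (this work)** |

*Table 1: Accuracy of explicitly maintained sparsifiers under insertions and deletions, with subpolynomial update time. Our entries are subject to the assumptions of Theorem 4.1.*

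## 2 Methodology

**Definition 1 (Row Stream).** Columns are partitioned into *groups* of at most $k$ columns. A row stream starts empty and inserts or deletes rows $a_e$ with $\|a_e\|\le1$, each supported on at most $s$ groups. At all times at most $m$ rows are present, and together they touch at most $n$ groups. The stream is *adaptive*: each update may depend on all earlier outputs and random choices of the algorithm.

**Definition 2 (Sparsifier).** Weights $\omega_e\ge0$ on the current rows form an $(\varepsilon,\lambda)$-sparsifier if, for all $x$,

$$\Big|\sum_e(\omega_e-1)(a_e^\top x)^2\Big|\le\varepsilon\Big(\sum_e(a_e^\top x)^2+\lambda\|x\|^2\Big).$$

Write $a_e=\sum_{i=1}^s a_e^{(i)}$, where $a_e^{(i)}$ is the part in the $i$-th group of $e$. If $e$ has fewer than $s$ groups, repeat one with a zero part.

**Definition 3 (Piece).** A piece is a set $F$ of rows with weights $w_e\in(0,1]$ and a partition $\pi_I$ of $F$ for each nonempty $I\subseteq[s]$. The partition $\pi_{\{i\}}$ sorts rows by their $i$-th group, and $\pi_I$ coarsens $\pi_J$ whenever $J\subseteq I$. The parts of $\pi_I$ are *blocks of level* $|I|$. The matrix $M_I$ averages a vector over each block of $\pi_I$.

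The algorithm uses a sampling rate $p$ for each piece and thresholds $\eta_1,\dots,\eta_s$, all fixed in Section 4. For a block $B$ of level $j$, put $\eta_B=\eta_j$.

**Pruning.** A piece keeps a growing set $P$ of *retired* rows. A deleted row is retired. Whenever a block has $|B\cap P|\ge\eta_B|B|$, all its rows are retired.

**Repair.** A piece also keeps a sample $\xi\in\{0,1/p\}^F$ that vanishes on $P$. A *coin* equals $1/p$ with probability $p$, and $0$ otherwise. The initial sample $\xi^0$ consists of independent coins. Given a sample $\xi$ and a set $D$ of newly retired rows, a repair proceeds as follows.

1. Start with $R=D$. Each row $e$ receives a fresh coin $\xi'_e$ when it enters $R$.
2. While some unmarked block has $\sum_{e\in B\cap R}(\xi_e+\xi'_e)\ge2\eta_B|B|$, mark it and add its rows to $R$.
3. Replace $\xi$ by $\xi'$ on $R$, and set it to zero on all retired rows.

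Retirements are processed one at a time. After the $i$-th, let $i'$ be $i$ with its lowest nonzero binary digit cleared. Undo repairs until the sample is $\xi^{i'}$, then repair it for retirements $i'+1,\dots,i$ to obtain $\xi^i$. Thus each sample is at most $\log_2m+1$ repairs away from $\xi^0$.

**Insertions.** Each current row has total *mass* one, divided among its unretired copies in the pieces. A copy of mass $u$ stands for the row $\sqrt u\,a_e$. To *decompose* a set of copies, merge those of the same row, and then repeatedly extract a piece by Proposition 4.3. The piece takes a fraction $w_e$ of the remaining mass of each of its rows.

Pieces are stored in tiers $0,\dots,\lceil\log_2m\rceil$. At the $i$-th insertion, let $v$ be the highest tier with $2^v\mid i$. Dissolve tiers $0,\dots,v$, and decompose their unretired copies, together with the new one, into tier $v$. A deletion is passed to every piece containing the row. Afterwards, newly retired copies of undeleted rows are reinserted.

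The output weight $\omega_e$ is the sum, over the copies of $e$, of mass times $\xi_e$.

## 3 Demonstrative Example

Suppose two nodes interact $N$ times at time $0$ and once at time $\sigma$. In the underlying multigraph, all these edges have the same effective resistance. Yet the feature column of the last edge is outside the span of the others. Landmark selection must therefore look beyond topology.

Next, take the complete bipartite graph $K_{N,N}$, with row $x_u+x_v$ for edge $(u,v)$. The blocks of $\pi_1$ and $\pi_2$ are the stars on the two sides, and $\pi_{12}$ has one block. The projection onto the column space is

$$M_1+M_2-M_{12}.$$

Each term is spread evenly over the blocks of its own partition. Deleting a small part of a block hardly affects that term, and deleting a whole block removes its contribution exactly. We will show that any sparse matrix can be divided into pieces that have an approximate expansion of this kind.

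An adversary can delete the roughly $pN$ sampled edges at $u$. The graph has hardly changed, but the sample has lost $u$. A repair redraws the star of $u$, which affects at most one edge at each other node, and then stops.

Repairs need not stop so soon in other graphs. Take a long chain of layers with consecutive layers completely joined. Once a layer is marked, half the edges at each node of the next layer are affected, so the repair runs through the whole chain. Pieces must mix well enough to exclude such cascades.

## 4 Theoretical Discussion

We count exact real operations, including square roots, floors, and uniform and Gaussian samples. Constants may depend on $s$. "With high probability" means with probability $1-m^{-c}$ for any prescribed constant $c$.

**Theorem 4.1 (Adaptive Dynamic Sparsification).** Fix $s\ge2$, and let $\varepsilon,\lambda\in(0,1/2]$. Suppose $H=\max\{k,1/\varepsilon,\log(m/\lambda)\}$ is at most $m$. Then there is

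$$\Xi=\exp\!\big(O\big((\log m)^{1-\alpha}(\log H)^{\alpha}\big)\big),\qquad \alpha=3^{1-s},$$

such that the following holds with high probability on any adaptive row stream of length $m^{O(1)}$. After every update, the algorithm holds an $(\varepsilon,\lambda)$-sparsifier with at most $n\Xi$ nonzero weights, each at most $m$. Its amortized time per update, including all changes to the weights, is at most $\Xi$.

If $H=m^{o(1)}$, then $\Xi=m^{o(1)}$. For a graph with polynomially bounded weight ratio, take $s=2$, $k=1$, and $\lambda=m^{-O(1)}$ below every possible nonzero Laplacian eigenvalue. A vector annihilated by all rows is also annihilated by the sampled rows, so the output is an ordinary $(1\pm2\varepsilon)$ spectral sparsifier.

For the TDLG, divide time into windows of length $\sigma$. A pair (node, window) is *occupied* if the node has an edge in that window. The windows serve only for bookkeeping, and timestamps are not rounded.

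**Theorem 4.2 (Landmarks for the TDLG).** Let a temporal network undergo $m^{O(1)}$ adaptive insertions and deletions, starting empty, with at most $m$ edges and $n$ occupied pairs at any time. Let $\varepsilon\le1/2$ and $\gamma\le1/5$ be positive, with $1/\varepsilon$ and $\log(1/\gamma)$ both $m^{o(1)}$. In $m^{o(1)}$ amortized time per update, one can maintain weights $\omega$ supported on a set $S$ of at most $n\,m^{o(1)}$ current edges such that, with high probability, at all times

$$(1-\varepsilon)A^2-\gamma\,\mathrm{Id}\preceq A\operatorname{diag}(\omega)A\preceq(1+\varepsilon)A^2+\gamma\,\mathrm{Id},$$

$$0\preceq A-A_{:,S}A_{S,S}^{\dagger}A_{S,:}\preceq\gamma\,\mathrm{Id}.$$

On any network with $n$ occupied pairs, either guarantee requires $|S|\ge n/12$.

Here $A^2$ is the Gram matrix of the original features, and $A\operatorname{diag}(\omega)A$ is that of the landmark features $(\sqrt{\omega_f}A_{ef})_{f\in S}$. The second guarantee is a low-rank approximation of $A$ itself.

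### 4.1 The structure of a piece

We may assume that $m$ is large. Set

$$\delta_1=\frac{\log H}{\log m},\qquad \delta_j=\delta_{j-1}^{1/3},\qquad \delta=\delta_s,\qquad \ell_j=\lceil\delta_j^{-2}\rceil,$$

$$q=\lceil\log_2m\rceil+3,\qquad \theta=\frac{2^{-s}\sqrt\varepsilon}{13q},\qquad \lambda_0=\frac{\varepsilon\lambda}{2sm^3}.$$

Then $\Xi=m^{O(\delta)}$ and $\ell_j\delta_{j-1}\le2\delta_j$.

Give each row $e$ of a piece $b=1+sk$ coordinates, called *sites*: one data site, and ridge sites $(e,i,c)$ for $i\in[s]$ and $c\in[k]$. For each block $B\in\pi_{\{i\}}$ and each column $c$ of its group, form the vector with entries

$$\sqrt{w_e}\,a_e^{(i)}(c)\ \text{ at the data site of }e,\qquad \sqrt{\lambda_0/|B|}\ \text{ at }(e,i,c),\qquad e\in B,\tag{1}$$

and zeros elsewhere. Let $W_I$ be the span of these vectors over $i\in I$, and let $\Pi_I$ be the orthogonal projection onto it. Write $W=W_{[s]}$ and $\Pi=\Pi_{[s]}$. Define

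$$\Delta_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Pi_J,\qquad\text{so that}\qquad \Pi_I=\sum_{\emptyset\ne J\subseteq I}\Delta_J .$$

Each $\Delta_I$ is symmetric and block diagonal for $\pi_I$. It has norm at most $2^s$ and range in $W_I$. Partitions, averaging operators and functions on rows extend to sites in the obvious way. We write $y_e$ for the part of a vector $y$ on the sites of $e$.

**Definition 4 (Flatness).** A matrix is *$(L,\vartheta)$-flat for $I$* if it equals $X+E$, where both terms are block diagonal for $\pi_I$, $\|E\|\le\vartheta$, and each row of $X$ in a block $B$ has squared norm at most $L^2/(b|B|)$.

**Proposition 4.3 (Extracting a Piece).** There are numbers $1\le\mu_j,L_j\le m^{O(\delta_j)}$, depending only on the parameters, with the following property. Given $N\le m$ rows as in Definition 1, in time $Nm^{O(\delta)}$ one finds, with high probability, a piece with $|F|\ge Nm^{-O(\delta)}$ in which at least half of the weights equal one, and:

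1. If $J,J'\subsetneq I$, $J\cup J'=I$ and $j=|I|$, then $(M_JM_{J'}M_J)^{\ell_j}(e,e)\le\mu_j/|C|$ for all $e\in C\in\pi_I$.
2. Each $\Delta_I$ is $(L_{|I|},\theta)$-flat for $I$, say $\Delta_I=X_I+E_I$.
3. Every block has at least $N_0=2^{-s-3}|F|/n$ rows, and every diagonal entry of $\Pi$ is at most $m^{O(\delta)}/N_0$.

The proof is in Appendix A. We now fix the thresholds. Let $c_0=1$ and

$$\eta_j=\min\Big\{\frac{\theta^2}{L_j^2},\ \frac{1}{\mu_j\,c_{j-1}^{2\ell_j}}\Big\},\qquad c_j=\frac{2^{s+2}q\,c_{j-1}}{\eta_j},\qquad \chi=\frac1{c_s},$$

with $\mu_1=1$. By induction, $c_j=m^{O(\delta_j)}$. Also $\chi\le\eta_j\le\theta^2\le\varepsilon/(16q)$.

### 4.2 Fresh coins

Let $Y$ be the matrix formed by placing $\Pi$, all the $E_I$, and all the $M_I$ side by side. Then $\|Y\|=O(1)$. By parts 2 and 3 of Proposition 4.3 and the identity $\Delta_I=\Pi\Delta_I$, the rows $Y_e$ of $Y$ at the sites of $e$ satisfy $\|Y_e\|^2\le\tau$, where $\tau=m^{O(\delta)}/N_0\ge1/N_0$. For a large constant $C$, set

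$$p=\min\{1,\ C\tau\chi^{-2}\log m\}.$$

Then $p\ge1/m$ and $p|F|\le n\,m^{O(\delta)}$.

Call a function $\zeta$ on $F$ *negligible* if $\|\sum_e\zeta_eY_e^\top Y_e\|\le\chi$. Call $\xi\ge0$ *good* if $\xi-1$ is negligible. We write $\xi(S)=\sum_{e\in S}\xi_e$.

**Lemma 4.4 (Concentration).** With high probability, $\xi^0$ is good and every repair has the following properties. At every moment, $1_R(\xi'-1)$ is negligible, and it remains so if retired rows are omitted. Moreover, the fresh coins extend to a good function on $F$.

*Proof.* If $p=1$, there is nothing to prove. Otherwise, condition on the history before the repair. Reveal coins in the order in which rows enter $R$. Afterwards, for the analysis only, reveal coins for all remaining rows. The next row is always determined by earlier coins. Hence the partial sums of $(\xi'_e-1)Y_e^\top Y_e$ form a martingale, whether or not retired rows are omitted. Its increments have norm at most $\tau/p$, and its predictable quadratic variation has norm at most $\tau\|Y\|^2/p$.

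The matrix Freedman inequality (Tropp, 2011) concerns a symmetric $d$-dimensional matrix martingale with these two quantities bounded by $u$ and $v$. It bounds the probability that the norm ever reaches $\chi$ by $2d\exp(-\chi^2/(2v+2u\chi/3))$. Here $d=m^{O(1)}$, so a union bound over the polynomially many repairs finishes the proof. The initial sample is the case $R=F$. ∎

Call $\nu$ *admissible* if $\nu\ge1$ and $\nu$ is bounded above by a sum of at most $q$ good functions. The constant $1$ is admissible. So is $1+\xi^i$ for every $i$, because $\xi^i$ is bounded by the sum of $\xi^0$ and the fresh coins of the repairs that produced it.

If $S$ is a union of blocks of one partition and $S'$ is a union of blocks of the same or another partition, then admissibility gives

$$\nu(S\cap S')\le q\big(|S\cap S'|+\chi\sqrt{|S||S'|}\big).\tag{2}$$

In particular, $\nu(S)\le2q|S|$.

### 4.3 Damage is local

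Let $\mathrm{cl}_\nu(D)$ be the smallest set $R\supseteq D$ that contains every block $B$ with $\nu(B\cap R)\ge\eta_B|B|$.

**Lemma 4.5 (Cascades Are Small).** If $\nu$ is admissible, then $|\mathrm{cl}_\nu(D)\setminus D|\le2^sc_s\,\nu(D)$.

*Proof.* The closure does not depend on the order in which blocks are added. Always add a qualifying block of the highest level among those not yet contained in $R$. Let $S_J$ be the union of the added $\pi_J$-blocks, and let $z=\max_J|S_J|/c_{|J|}$. Let $J$ attain the maximum, and put $j=|J|$.

Sum the qualifying inequalities of the added $\pi_J$-blocks. This bounds $\eta_j|S_J|$ by $\nu(D)$ plus, for each $J'\ne J$, the $\nu$-mass that these blocks share with earlier $\pi_{J'}$-blocks. There are three cases.

If $J'\supsetneq J$, the contribution is zero, since an earlier block meeting $B$ would contain it.

If $J'\subsetneq J$, the contribution is at most $\nu(S_{J'})\le2qc_{j-1}z$.

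Otherwise, $I=J\cup J'$ strictly contains both sets. Put $i=|I|$, and fix $C\in\pi_I$ that meets $S_J$. Let $S=S_J\cap C$, and let $S'$ be the part of $S_{J'}\cap C$ added before the last $\pi_J$-block in $C$. At that moment $C$ did not qualify, so $|S'|<\eta_i|C|$. We may assume $S'\neq\emptyset$.

The matrix $G=M_{J'}M_JM_{J'}$ is positive semidefinite. By Proposition 4.3(1), all entries of $G^{\ell_i}$ on $C$ are therefore at most $\mu_i/|C|$. Jensen's inequality gives

$$\Big(\frac{\|M_J1_{S'}\|^2}{|S'|}\Big)^{\ell_i}\le\frac{1_{S'}^\top G^{\ell_i}1_{S'}}{|S'|}\le\mu_i\eta_i\le c_{i-1}^{-2\ell_i}.$$

Thus $|S\cap S'|=1_S^\top M_J1_{S'}\le\sqrt{|S||S'|}/c_{i-1}$. Apply (2), and sum over $C$ using Cauchy–Schwarz. The contribution is at most $2q\sqrt{|S_J||S_{J'}|}/c_{i-1}\le2qz$.

Altogether,

$$2^{s+2}qc_{j-1}z=\eta_jc_jz\le\nu(D)+2^{s+1}qc_{j-1}z.$$

Hence $z\le\nu(D)$, and the lemma follows by summing the sizes of the sets $S_J$. ∎

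The next lemma holds however ill-conditioned the rows are.

**Lemma 4.6 (Extension).** Let $\nu$ be admissible. Suppose every block either lies in $R$ or has $\nu(B\cap R)\le3\eta_B|B|$. Then each $y\in W$ agrees outside $R$ with some $y'\in W$ satisfying

$$\sum_{e\in R}\nu_e\|y'_e\|^2\le\frac{\varepsilon}{16q}\|y\|^2 .$$

*Proof.* In the expansion $y=\sum_J\Delta_Jy$, set the term $\Delta_Jy$ to zero on the $\pi_J$-blocks contained in $R$. Call the sum $y'$. Each $W_J$ is closed under restriction to $\pi_J$-blocks, so $y'\in W$. Clearly $y'=y$ outside $R$.

On a remaining block $B\in\pi_J$, flatness gives

$$\sum_{e\in B\cap R}\nu_e\|(X_Jy)_e\|^2\le3\eta_BL_{|J|}^2\|y_B\|^2\le3\theta^2\|y_B\|^2 .$$

Admissibility gives $\sum_e\nu_e\|(E_Jy)_e\|^2\le q(\theta^2+\chi)\|y\|^2\le2q\theta^2\|y\|^2$. By the triangle inequality, the sum in the lemma is at most $4^s\cdot10q\theta^2\|y\|^2$. The choice of $\theta$ finishes the proof. ∎

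### 4.4 Proof of Theorem 4.1

**Cost within a piece.** The retired set is the closure of the deleted rows for $\nu=1$. By Lemma 4.5, there are $m^{O(\delta)}$ retirements per deletion, amortized. A counter for each block finds them.

Consider a repair of $\xi$, and put $\nu=1+\xi$. By Lemma 4.4, applied to block indicators, the sum in step 2 is always within $\chi|B|\le\eta_B|B|$ of $\nu(B\cap R)$. So every marked block qualifies for the closure, and $R\subseteq\mathrm{cl}_\nu(D)$. Also, the final $R$ satisfies the hypothesis of Lemma 4.6. Since $\nu(D)\le2|D|/p$, we get $p|R|\le m^{O(\delta)}|D|$.

The set $R$ is never listed. Membership is tested using $D$ and the marks on the blocks containing a row. Each block keeps a list of its sampled rows. When $B$ is marked, we scan that list, draw a rate-$p$ subset of $B$ by geometric jumps, and ignore rows already in $R$. Either $p=1$ or $p|B|\ge C\log m$, so this takes time $p|B|\log^{O(1)}m$ with high probability.

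The marked blocks of each partition are disjoint subsets of $R$. Hence the repair costs $m^{O(\delta)}|D|$, and so does undoing it from a log. Each retirement takes part in $O(\log m)$ repairs. Finally, the sample always has at most $2qp|F|\le n\,m^{O(\delta)}$ rows.

**Accuracy within a piece.** Let $\zeta=\xi-1$ on unretired rows and $\zeta=0$ on retired rows. Let $\mathrm{err}$ be the maximum of $|\sum_e\zeta_e\|y_e\|^2|$ over unit vectors $y\in W$. Initially $\mathrm{err}\le\chi$. Put $\beta=\varepsilon/(16q)$.

A repair keeps $\zeta$ outside $R$ and replaces it on $R$ by a negligible function. For a unit vector $y\in W$, take $y'$ from Lemma 4.6. Then $\|y'\|^2\le1+\beta$. Since $|\zeta|\le\nu$,

$$\Big|\sum_{e\notin R}\zeta_e\|y_e\|^2\Big|=\Big|\sum_{e\in F}\zeta_e\|y'_e\|^2-\sum_{e\in R}\zeta_e\|y'_e\|^2\Big|\le(1+\beta)\,\mathrm{err}+\beta .$$

So the new error is at most $(1+\beta)\,\mathrm{err}+\beta+\chi$. After fewer than $q$ repairs, it is at most $\varepsilon/4$.

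We must still compare this error with the energy of the *surviving* rows. Once a deletion has been fully processed, let $y^\circ$ be the shortest vector of $W$ that agrees with a given $y\in W$ outside $P$. Apply Lemma 4.6 to $y^\circ$, with $\nu=1$ and $R=P$. Minimality gives $\|y^\circ_P\|^2\le\beta\|y^\circ\|^2$, so $\|y^\circ\|^2\le2\|y_{F\setminus P}\|^2$. Therefore

$$\Big|\sum_e\zeta_e\|y_e\|^2\Big|\le\frac\varepsilon2\|y_{F\setminus P}\|^2 .$$

Given $x$, let $y$ be the combination of the vectors (1) whose coefficients are the corresponding entries of $x$. Its data entries are $\sqrt{w_e}\,a_e^\top x$, and its ridge entries have total energy at most $s\lambda_0\|x\|^2$. Since $|\zeta_e|\le m$,

$$\Big|\sum_{e\notin P}(\xi_e-1)w_e(a_e^\top x)^2\Big|\le\frac\varepsilon2\sum_{e\notin P}w_e(a_e^\top x)^2+2sm\lambda_0\|x\|^2.\tag{3}$$

**Assembling the pieces.** Each extraction exhausts the mass of an $m^{-O(\delta)}$ fraction of the remaining rows, and of at least one row. Over all tiers, there are therefore at most $\min\{m^{O(\delta)},m^2\}$ pieces. Summing (3) gives Definition 2. The bound on the number of nonzero weights follows too, and $\omega_e\le m$ because $p\ge1/m$.

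Tier $v$ is built from at most $2^v$ distinct rows, at most once every $2^v$ insertions. So an insertion costs $m^{O(\delta)}$ amortized. A deletion reaches $m^{O(\delta)}$ pieces and causes $m^{O(\delta)}$ reinsertions, amortized. Insertions cause no deletions, so these costs do not compound. ∎

### 4.5 Proof of Theorem 4.2

Let $\phi(t)$ be a feature map of the Gaussian decay into a Hilbert space. Let $\Phi$ have rows $b_e\otimes\phi(t_e)$, so that $A=\Phi\Phi^\top$. Differentiating the kernel gives

$$\sigma^{2j}\|\phi^{(j)}(t)\|^2=(2j-1)!!\le(j!)^2 .$$

Expand $\phi(t_e)$ to $k$ terms about the center $c$ of its window. This gives $\Phi=\Psi Z+E$, with the following parts.

- Row $e$ of $\Psi$ contains $\big(((t_e-c)/\sigma)^j\big)_{0\le j<k}$ in each of two groups, one for each pair that $e$ occupies.
- $Z$ has at most $2mk$ rows, each of norm at most one.
- Each row of $E$ has norm at most $2^{1-k}$.

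Apply Theorem 4.1 to $\Psi/2$, with $s=2$. Since $\omega_e\le m$, for every $f$ we obtain

$$\Big|\sum_e(\omega_e-1)(\Phi f)_e^2\Big|\le\varepsilon\|\Phi f\|^2+O(mk\lambda+m^22^{-k})\|f\|^2\le\varepsilon\|\Phi f\|^2+\frac{\gamma}{2m}\|f\|^2,$$

for suitable $k$ and $\log(1/\lambda)$ of order $\log(m/\gamma)$.

Taking $f=\Phi^\top z$ and using $\|A\|\le\operatorname{tr}A\le2m$ proves the first guarantee. If $f$ is orthogonal to the rows of $\Phi$ indexed by $S$, the same inequality gives $\|\Phi f\|^2\le\gamma\|f\|^2$. This proves the second guarantee, because the residual there is $\Phi Q\Phi^\top$, where $Q$ projects onto such $f$.

For the lower bound, choose one edge for each occupied pair. Color the nodes red or blue at random, and choose a random residue modulo three. Keep a pair if its node is red, the other endpoint of its edge is blue, and its window has the chosen residue. Some outcome keeps at least $n/12$ pairs, and their edges are distinct.

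Now $A$ is a sum of positive semidefinite matrices, one for each node. On the kept edges, the red nodes contribute a matrix with unit diagonal and off-diagonal row sums at most $2\sum_{i\ge1}e^{-(3i-1)^2/2}<0.3$. By interlacing, $A$ has at least $n/12$ eigenvalues above $0.7$. Either guarantee therefore forces the approximating matrix to have rank at least $n/12$. ∎

## 5 Related Work

**Static sparsification.** Spielman and Teng (2011) sparsify graphs by decomposing them into expanders, and Spielman and Srivastava (2011) sample by effective resistance. Sampling extends to finite elements (Avron and Toledo, 2011), general rows (Cohen et al., 2015) and kernel landmarks (Musco and Musco, 2017), with probabilities obtained by solving linear systems. The closest structural result is that of Chen, Khanna and Li (2022). They turn matrix-weighted graphs into expanders by scaling down edges, and show that almost regular ones have few small eigenvalues. Their decomposition serves a lower bound and is only claimed to terminate in finite time.

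**Dynamic sparsification.** Abraham et al. (2016) maintain $(1\pm\varepsilon)$ graph sparsifiers under oblivious updates. Bernstein et al. (2022) handle adaptive updates by resampling within expanders, with a polylogarithmic spectral approximation factor. Goranci et al. (2026) give robust online sparsifiers for insertions. *Two-Sparse Finite-Sum Optimization* (2026) handles insertions and deletions of rows with two nonzeros, with query time nearly linear in the dimension. In their respective settings, these works have polylogarithmic overheads, which are smaller than ours.

**Borrowed techniques.** The tiers follow Bentley and Saxe (1980). Pruning and batching adapt ideas from expander pruning (Nanongkai et al., 2017; Saranurak and Wang, 2019). Appendix A.1 builds on the link between return probabilities and small-set expansion (Arora et al., 2015). The operators $\Delta_I$ are modeled on the decomposition of Efron and Stein (1981) and on cluster expansions for many-body resolvents. Changing the regularization gradually while reusing a preconditioner goes back to Li, Miller and Peng (2013). Windowed expansion of the Gaussian is the idea of the fast Gauss transform (Greengard and Strain, 1991).

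## 6 Conclusion

Under the assumptions of Theorem 4.2, the features of a TDLG can be reduced to a nearly minimal set of landmarks that stays accurate under adaptive updates. The argument uses only the sparsity of the rows, so it applies to every matrix with a fixed number of narrow groups per row.

The results are asymptotic, and we report no experiments. The time bounds are amortized, and rounding errors are not analyzed. The algorithm maintains landmarks and their weights, but does not train the downstream model. Polylogarithmic overhead, worst-case update time, and rows with polylogarithmically many groups are left open.

## References

- Abraham, Durfee, Koutis, Krinninger and Peng. On fully dynamic graph sparsifiers. FOCS 2016.
- Arora, Barak and Steurer. Subexponential algorithms for unique games and related problems. J. ACM, 2015.
- Avron and Toledo. Effective stiffness: generalizing effective resistance sampling to finite element matrices. arXiv:1110.4437, 2011.
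- Bentley and Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- Bernstein, van den Brand, Probst Gutenberg, Nanongkai, Saranurak, Sidford and Sun. Fully-dynamic graph sparsifiers against an adaptive adversary. ICALP 2022.
- Chanpuriya, Rossi, Kim, Yu, Hoffswell, Lipka, Guo and Musco. Direct embedding of temporal network edges via time-decayed line graphs. arXiv:2210.00032, 2022.
- Chen, Khanna and Li. On weighted graph sparsification by linear sketching. arXiv:2209.07729, 2022.
- Cohen, Lee, Musco, Musco, Peng and Sidford. Uniform sampling for matrix approximation. ITCS 2015.
- Efron and Stein. The jackknife estimate of variance. Ann. Statist., 1981.
- Goranci, Kyng, Probst Gutenberg, Zhao and Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- Greengard and Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- Halko, Martinsson and Tropp. Finding structure with randomness. SIAM Review, 2011.
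- Kyng and Zhang. Hardness results for structured linear systems. FOCS 2017.
- Li, Miller and Peng. Iterative row sampling. FOCS 2013.
- Musco and Musco. Recursive sampling for the Nyström method. NeurIPS 2017.
- Nanongkai, Saranurak and Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. FOCS 2017.
- Saranurak and Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
- Spielman and Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- Spielman and Teng. Spectral sparsification of graphs. SIAM J. Comput., 2011.
- Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- *Two-Sparse Finite-Sum Optimization.* arXiv:2612.06765, 2026.

## A Appendix: Proof of Proposition 4.3

We first choose $F$ and its partitions from the sparsity pattern alone. We then choose the weights.

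### A.1 Choosing the rows

**Lemma A.1 (Mix or Split).** Let a set $C$ of size $N\le m$ have two partitions, with averaging matrices $P$ and $P'$. Let $\ell,K\ge1$ be integers, let $0<\beta<1$, and put $\rho=\beta/\big(16(\ell+1)(4m)^{1/\ell}\big)$. In time $N(K\rho^{-1}\log m)^{O(1)}$ one finds, with high probability, a set $C'\subseteq C$ of one of two kinds.

- *Mix:* $|C'|\ge(1-\beta)N$, and the alternating product $PP'P\cdots$ of $\ell+1$ factors, each restricted to $C'\times C'$, has squared row norms at most $64K/(\rho^2N)$.
- *Split:* $|C'|=\Omega(\rho^2N/\log m)$, and $C'$ is divided into classes of size at most $N/K$ so that no block of either partition meets two classes.

*Proof.* Let $P_1,\dots,P_{\ell+1}$ alternate between the two matrices, ending with $P$. Start with $X_0=\mathrm{Id}$, and put $Y_t=P_tX_{t-1}$. Estimate all row norms of $Y_t$ within a factor two by applying it to $O(\log m)$ fresh Gaussian vectors. Let $a_t$ be the $\lceil\beta N/(\ell+1)\rceil$-th largest estimate. Obtain $X_t$ from $Y_t$ by zeroing the rows with larger estimates.

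These matrices are kept implicitly, and each can be applied in time $O(\ell N)$. They are nonnegative, with row and column sums at most one. Equal rows receive equal estimates, so the rows of $X_t$ and $Y_t$ are constant on the blocks of $P_t$.

The rows of $X_t$, and of all later matrices, have norm at most $2a_t$. If some $a_t^2\le16K/(\rho^2N)$, then the rows that were never zeroed give the first outcome.

Otherwise, every $a_t$ lies in $[N^{-1/2},2]$. So $a_{t+1}^2\ge(4m)^{-1/\ell}a_t^2$ for some $t\le\ell$. Put $X=X_t$, $Y=Y_{t+1}$ and $a=2a_t$. Both matrices have row norms at most $a$. As $P_{t+1}$ is a projection,

$$\langle X,Y\rangle=\|Y\|_F^2\ge\frac{\beta N}{\ell+1}\cdot\frac{a_{t+1}^2}{4}\ge\rho a^2N .$$

By Cauchy–Schwarz, the entrywise minimum of $X$ and $Y$ has squared Frobenius norm at least $\rho^2a^2N/2$. Its entries below $h_0=\rho^2a^2/4$ contribute at most $h_0N$, which is half of this. Note that $h_0\ge16K/N$.

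Call $z$ a *witness* for $e$ if $X_{ez},Y_{ez}\ge h$, and let $n_e\le a^2/h^2$ be the number of witnesses. For some $h=2^ih_0\le\min\{a,1\}$,

$$\frac{h^2}{a^2}\sum_en_e=\Omega(\rho^2N/\log m).\tag{4}$$

We try all $O(\log m)$ values of $h$.

Draw $K$ independent sets $Z_1,\dots,Z_K$ of columns, each at rate $p_0=h^2/(256Ka^2)$. Estimate the row norms of $X$ restricted to $Z_i$ as before, and let $S_i$ contain the rows with estimate at least $h/2$. Define $S'_i$ likewise from $Y$. Class $i$ consists of the rows of $S_i\cap S'_i$ that lie in no $S_{i'}\cup S'_{i'}$ with $i'\ne i$. Discard classes larger than $N/K$. Each $S_i$ is a union of blocks of one partition, and each $S'_i$ of the other, so no block meets two classes.

Fix $e$, $i$ and a witness $z$. With probability at least $p_0/2$, $z$ is the first witness of $e$ that lies in $Z_i$. Then $e\in S_i\cap S'_i$. Conditionally on this event, the other columns still enter $Z_i$ with probability at most $p_0$.

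A row $f\in S_i$ has restricted norm at least $h/4$. So either $X_{fz}\ge h/8$, or its norm on $Z_i\setminus\{z\}$ is at least $h/8$. There are at most $8/h\le N/(2K)$ rows of the first kind. By Markov's inequality, the expected number of the second kind is at most $64p_0a^2N/h^2=N/(4K)$. Hence $|S_i|\le N/K$ with probability at least $1/2$.

Independently, the probability that row $e$ of $X$ or $Y$ has norm at least $h/4$ on some other $Z_{i'}$ is at most $32Kp_0a^2/h^2=1/8$.

The expected number of retained rows is therefore at least $Kp_0\sum_en_e/8$, which is $\Omega(\rho^2N/\log m)$ by (4). Repeat $O(\rho^{-2}\log^2m)$ times and keep the largest result. ∎

**Construction of $F$.** Start with the set $F_0$ of all given rows. Let $\pi_I$ be the finest partition of $F_0$ that coarsens $\pi_{\{i\}}$ for every $i\in I$. It has at most $n$ blocks. For each ordered pair $(J,J')$ as in Proposition 4.3(1), apply Lemma A.1 to $M_J$ and $M_{J'}$ on every block of $\pi_I$. Use $\ell=\ell_j$, $K=\lceil m^{\delta_j}\rceil$ and $\beta=4^{-s-1}$. Then $1/\rho=m^{O(\delta_j^2)}$.

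Suppose that, for some pair, the blocks that split cover at least $\beta|F_0|$ rows. Replace $F_0$ by the union of their sets $C'$, recompute the partitions, and restart. This keeps a fraction $m^{-O(\delta_j^2)}$ of the rows. The $\pi_I$-block of every surviving row shrinks by a factor $K$, and no block ever grows. So each $I$ causes at most $1/\delta_j$ restarts, and an $m^{-O(\delta)}$ fraction of the rows survives in all.

When no restart occurs, discard the blocks that split, and the sets $C\setminus C'$ of the blocks that mix. This removes at most $2\beta4^s|F_0|=|F_0|/2$ rows. Then repeatedly discard any block $B$ with fewer than $2^{-s-3}\max\{|B|,|F_0|/n\}$ rows left, where $|B|$ is its size in $F_0$. This removes at most $|F_0|/4$ more.

Let $F$ be the remainder, with the restricted partitions. Its blocks have size at least $N_0$. Each new averaging matrix is entrywise at most $2^{s+3}$ times the old one. Since averaging matrices are projections, the diagonal entry in part 1 is the squared row norm of an alternating product of $\ell_j+1$ factors. So part 1 holds with

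$$\mu_j=2^{(s+3)(2\ell_j+2)}\cdot64K/\rho^2=m^{O(\delta_j)}.$$

### A.2 Products of flat matrices

In this subsection $j=|I|\ge2$, $L\ge1$ and $0<\vartheta<1/4$. Put $g=(L/\vartheta)^2$ and $\Gamma=g^{3\ell_j}\vartheta^{-2\ell_j}\mu_j$. Averaging matrices act on sites, so part 1 of Proposition 4.3 holds with $b|C|$ in place of $|C|$.

Flatness parameters add under sums. Multiplication on the right by a $\pi_I$-block-diagonal matrix scales them by its norm.

**Lemma A.2 (Products).**

1. If a symmetric $\Delta$ is $(L,\vartheta)$-flat for $J$, there is a $\pi_J$-block-diagonal orthogonal projection $Q$ with $\|(1-Q)\Delta\|\le2\vartheta$, and hence $\|\Delta-Q\Delta Q\|\le4\vartheta$. Entrywise, $|Q|\le gM_J$ and $|Q\Delta Q|\le g\|\Delta\|M_J$.
2. Let $Q$ and $Q'$ be such projections for $J,J'\subsetneq I$ with $J\cup J'=I$, and let $\Theta$ be diagonal with entries in $[0,1]$. Then $Q\Theta Q'$ is $(\sqrt\Gamma,\vartheta)$-flat for $I$. On each $\pi_I$-block, it is within $\vartheta$ of a matrix of rank at most $\Gamma$.
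3. If $J\subseteq I$ and $Z$ is $(L',\vartheta')$-flat for $I$, then $(Q\Delta Q)Z$ is $(g\|\Delta\|L',\|\Delta\|\vartheta')$-flat for $I$.

*Proof.* (1) Write $\Delta=X+E$, and let $Q$ project onto the left singular vectors of $X$ with singular value above $\vartheta$. Then $Q\preceq XX^\top/\vartheta^2$. So the rows of $Q$ in a block $B$ have squared norm at most $g/(b|B|)$. Cauchy–Schwarz gives the entrywise bounds.

(2) Let $Z=Q\Theta Q'$. Entrywise, $|ZZ^\top|\le g^3M_JM_{J'}M_J$. Let $Q''$ project onto the left singular vectors of $Z$ with singular value above $\vartheta$. Then $Q''\preceq\vartheta^{-2\ell_j}(ZZ^\top)^{\ell_j}$, so its diagonal on a block $C$ is at most $\Gamma/(b|C|)$. The decomposition $Z=Q''Z+(1-Q'')Z$ proves both claims.

(3) The absolute row sums of $Q\Delta Q$ are at most $g\|\Delta\|$, and it only combines rows in the same $\pi_I$-block. ∎

**Lemma A.3 (Few Large Eigenvalues).** Suppose $\Delta_J$ is $(L,\vartheta)$-flat for $J$ whenever $\emptyset\ne J\subsetneq I$. Then on each $\pi_I$-block, all but $O(\Gamma\log(1/\vartheta))$ eigenvalues of $\Delta_I$ have modulus $O(\sqrt\vartheta)$.

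*Proof.* Fix $J\subsetneq I$. For every $I'\supseteq J$ we have $\sum_{J'\subseteq I'}\Delta_{J'}\Pi_J=\Pi_{I'}\Pi_J=\Pi_J$. Grouping terms by $J\cup J'$ and using induction on $I'$ gives

$$\sum_{J':\,J\cup J'=I}\Delta_{J'}\Pi_J=0.\tag{5}$$

Let $S_J=(\Delta_J^2)^{1/4}$, so that $\Delta_J=S_J\,\mathrm{sign}(\Delta_J)\,S_J$. Define $\mathcal S(x)=\sum_JS_Jx_J$ on tuples indexed by the nonempty proper subsets of $I$. Its range is $W_I$, because $S_{\{i\}}=\Pi_{\{i\}}$. Since $\Pi_JS_J=S_J$, equation (5) gives $\Delta_I\mathcal S=\mathcal S\mathcal K$, where

$$\mathcal K_{J'J}=-\mathrm{sign}(\Delta_{J'})\,S_{J'}S_J\ \text{ if }J\cup J'=I,\qquad \mathcal K_{J'J}=0\ \text{ otherwise}.$$

So $\Delta_I$ on $W_I$ is a quotient of $\mathcal K$. Its nonzero eigenvalues, with multiplicity, are therefore eigenvalues of $\mathcal K$. This holds separately on each $\pi_I$-block.

With the projections $Q_J$ of Lemma A.2, we have $\|(1-Q_J)S_J\|^2\le\|(1-Q_J)\Delta_J\|\le2\vartheta$. Thus $S_{J'}S_J$ is within $O(\sqrt\vartheta)$ of $S_{J'}Q_{J'}Q_JS_J$. By Lemma A.2(2), on each block $\mathcal K$ is within $C\sqrt\vartheta$ of a matrix of rank at most $r=\lceil4^s\Gamma\rceil$. Also $\|\mathcal K\|\le C$, where $C$ depends only on $s$.

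Suppose $u>r$ eigenvalues of $\mathcal K$ have modulus at least $2C\sqrt\vartheta$. Weyl's inequality bounds the modulus of their product by the product of the $u$ largest singular values. Hence

$$(2C\sqrt\vartheta)^u\le C^r(C\sqrt\vartheta)^{u-r},$$

and so $u\le r\log_2(1/\vartheta)$. ∎

### A.3 Choosing the weights

Start with all weights equal to $2^{-T}$ and all rows *active*. In each of $T$ rounds we permanently *freeze* some rows, and then double the weights of the rows that are still active. Rows that are never frozen end with weight one.

Put $\theta_s=\theta$ and $\theta_{j-1}=\big(\theta_j/(C(T+1))\big)^2$, for a large constant $C$. Choose $T=O(\log(m/\lambda_0))$ so that $m2^{-T}/\lambda_0\le\theta_0^2$. Then $T$ and $1/\theta_0$ are $H^{O(1)}$. We prove the following invariant, for numbers $L_1\le\dots\le L_s$ chosen below.

> After $t$ rounds, each $\Delta_I$ is $\big(\frac{t+1}{T+1}L_j,\ \frac{t+1}{T+1}\theta_j\big)$-flat for $I$, where $j=|I|$.

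We also keep implicit $\pi_I$-block-diagonal matrices $G_I$ satisfying

$$2^{-3s-2}\,\Pi_I\preceq G_I\preceq2^{s+1}\Pi_I.\tag{6}$$

**The start.** Divided by $\sqrt{\lambda_0}$, the vectors (1) for $i\in I$ form a matrix $O_I+Z_I$. Here $O_I$ has orthonormal columns and is supported on ridge sites, while $Z_I$ is supported on data sites and has norm at most $\theta_0$. So $\Pi_I$ is within $\theta_0$ of $O_IO_I^\top=\sum_{i\in I}O_iO_i^\top$.

It follows that $\Delta_{\{i\}}$ is $(\sqrt b,\theta_0)$-flat, and that $\|\Delta_I\|\le2^s\theta_0$ for $|I|\ge2$. The matrix $G_I=(O_I+Z_I)(O_I+Z_I)^\top$ lies between $\Pi_I$ and $2\Pi_I$. This gives (6), and shows that the diagonal of $\Pi$ is at most $1/N_0$.

**Finding the large eigenvectors.** By the invariant and Lemma A.3, on each block all but $r_j=m^{O(\delta_j)}$ eigenvalues of $\Delta_I$ are $O(\sqrt{\theta_{j-1}})$. The number $r_j$ depends on $L_{j-1}$, but not on $L_j$. For $j=1$, the rank on each block is at most $k$. We take every $r_j\ge2$.

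By (6), the matrix $1-(1-2^{-s-1}G_J)^u$ is within $2^{-s}\theta_0$ of $\Pi_J$ for some $u=O(\log m)$. Substituting these matrices into the definition of $\Delta_I$ gives a symmetric block-diagonal matrix $\tilde\Delta_I$ within $\theta_0$ of $\Delta_I$, with range in $W_I$.

We use the following consequence of Halko et al. (2011, Theorems 9.2 and 10.6) and Markov's inequality. Let $Z$ be symmetric of dimension $m^{O(1)}$. Let $U$ be an orthonormal basis for the image of $r+2$ Gaussian vectors under $Z^{2u+1}$, for a suitable $u=O(\log m)$. Then, with high probability, $\|(1-UU^\top)Z\|$ is at most twice the $(r+1)$-st singular value of $Z$.

Apply this to all blocks of $\tilde\Delta_I$ at once. We obtain $U_I$ with orthonormal columns in $W_I$, each supported on one block and at most $r_j+2$ per block, such that

$$\|(1-U_IU_I^\top)\Delta_I\|=O(\sqrt{\theta_{j-1}})\le2^{-s-1}.\tag{7}$$

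For a unit vector $y\in W_I$, (7) gives $1=\sum_{J\subseteq I}y^\top\Delta_Jy\le2^s\sum_{J\subseteq I}\|U_J^\top y\|+\frac12$. Therefore

$$2^{-3s-2}\,\Pi_I\preceq\sum_{J\subseteq I}U_JU_J^\top\preceq2^s\Pi_I.\tag{8}$$

**Freezing.** Freeze $e$ if, for some $I$, the row of $U_I$ at the data site of $e$ has squared norm above $2^{s+1}T(r_j+2)/|B|$, where $e\in B\in\pi_I$. Each block freezes at most $|B|/(2^{s+1}T)$ rows per round. So at most half of $F$ is ever frozen.

**Doubling.** Let $\Lambda$ be diagonal, with $\sqrt2$ at the data sites of active rows and $1$ elsewhere. Let $\Theta=\Lambda-\Lambda^{-1}$, which is supported on those sites. By the freezing rule and (7),

$$\Theta\Delta_I\ \text{ is }\big(m^{O(\delta_j)},\,O(\sqrt{\theta_{j-1}})\big)\text{-flat for }I.\tag{9}$$

Mark objects after the doubling with a plus. Then $W_I^+=\Lambda W_I$ and $\Pi_I^+\preceq\Lambda\Pi_I\Lambda\preceq2\Pi_I^+$. By (8), the matrix $G_I^+=\Lambda\big(\sum_{J\subseteq I}U_JU_J^\top\big)\Lambda$ satisfies (6).

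The same inequalities control the diagonal of $\Pi$. It cannot increase at a site where $\Lambda=1$. At any other site, (8) and the freezing rule bound its new value by $m^{O(\delta)}/N_0$. This proves part 3 of the proposition.

**Preserving flatness.** Since $W_J^+=\Lambda W_J$, we have $\Pi_J^+\Lambda\Pi_J=\Lambda\Pi_J$ and $\Pi_J^+\Lambda^{-1}\Pi_J=\Pi_J^+\Lambda^{-1}$. Subtracting gives

$$\Pi_J^+\Lambda^{-1}+\Pi_J^+\Theta\Pi_J=\Lambda\Pi_J.\tag{10}$$

Take the alternating sum of (10) over $J\subseteq I$. The product term becomes $\sum_{J\cup J'=I}\Delta_J^+\Theta\Delta_{J'}$. Collecting its terms with $J=I$ gives

$$\Delta_I^+(\Lambda^{-1}+\Theta\Pi_I)=\Lambda\Delta_I-\sum_{J\subsetneq I,\ J\cup J'=I}\Delta_J^+\Theta\Delta_{J'}.$$

By (10) and $\Delta_I^+=\Delta_I^+\Pi_I^+$, the left side equals $\Delta_I^+\Lambda\Pi_I$. Multiply on the right by $\Lambda^{-1}\Pi_I^+$, whose range is $W_I$, and use $\Lambda=1+(2-\sqrt2)\Theta$. We obtain

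$$\Delta_I^+=\Big(\Delta_I+(2-\sqrt2)\,\Theta\Delta_I-\sum_{J\subsetneq I,\ J\cup J'=I}\Delta_J^+\Theta\Delta_{J'}\Big)\Lambda^{-1}\Pi_I^+.\tag{11}$$

The last factor is block diagonal and has norm at most one. So the flatness parameters of $\Delta_I$ increase only additively, by those of the other terms in the parentheses. The term $\Theta\Delta_I$ is handled by (9).

For the sum, use induction on $|I|$. Each $\Delta_J^+$ with $J\subsetneq I$ is $(L_{j-1},\theta_{j-1})$-flat. By Lemma A.2(1), we may replace it by $Q\Delta_J^+Q$, at a cost $O(\theta_{j-1})$ in operator norm. There are two cases.

- If $J'=I$, apply Lemma A.2(3) to (9).
- If $J'\subsetneq I$, also replace $\Delta_{J'}$ by $Q'\Delta_{J'}$, at the same cost. The term becomes $(Q\Delta_J^+Q)(Q\Theta Q')\Delta_{J'}$, and parts 2 and 3 of Lemma A.2 apply.

Thus a round adds $\big(m^{O(\delta_j)},O(\sqrt{\theta_{j-1}})\big)$ to the parameters. The first increment does not depend on $L_j$, so we may choose $L_j=m^{O(\delta_j)}$ larger than $T+1$ times that increment and $T+1$ times $\sqrt b$. The constant in the second increment depends only on $s$, so for large $C$ that increment is at most $\theta_j/(T+1)$. This proves the invariant, and with it part 2.

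Each round uses $m^{O(\delta)}$ applications of the matrices $G_J$, each costing $|F|m^{O(\delta)}$. It also orthogonalizes $m^{O(\delta)}$ vectors per block. The total time is $|F|m^{O(\delta)}$, which completes the proof of Proposition 4.3. ∎
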